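# Sharp Uniform Bounds for the Sobolev Eigenbasis of Arbitrary Order with Applications to Least Squares Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenfunctions $\eta_0,\eta_1,\dots$ of the embedding of the non-periodic Sobolev space $H^s(0,1)$ into $L_2$ span optimal approximation spaces $V_m$. Their size governs the stability of least squares from uniform random points. We prove that $\|\eta_k\|_\infty^2=\min\{2k+1,2s\}$ for all $s$ and $k$. Hence the Christoffel function of $V_m$ has maximum exactly $2sm-s^2$ for $m\ge s$, and the required oversampling grows only linearly with the order. As $s$ and $m/s$ grow, no space of the same accuracy improves even the leading constant of this maximum.

The proof rests on a sign inequality that holds for every error measure. It also gives explicit bounds for unimodal target densities without any smoothness. Further, it shows that no Kolmogorov width of a Sobolev class increases under a monotone contraction of the error measure.

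## 1. Introduction

This paper concerns the price of high order when a non-periodic function is approximated from uniform random samples. Let $V$ be an $m$-dimensional function space with orthonormal basis $\eta_0,\dots,\eta_{m-1}$. Its Christoffel function and the supremum of that function are
$$N(V,x)=\sum_{k=0}^{m-1}\eta_k(x)^2,\qquad N(V)=\sup_x N(V,x).$$
Least squares in $V$ is stable once the number $n$ of samples exceeds a multiple of $N(V)\log m$, cf. [4, 5]. For algebraic polynomials on $[0,1]$ we have $N(V)=m^2$.

To avoid this quadratic growth, Bartel [3] used the eigenfunctions of the embedding $H^s\to L_2$, which go back to [8, 9] and were studied in [1, 2]. For $s=1$ they are cosines, bounded by $\sqrt2$. For $s=2$, [3, Thm. 4.2] gives the bound $\sqrt6$. For each fixed $s$, some bound follows from asymptotics in $k$, cf. [1] and [12, Prop. 2.2]. We ask how the best bound depends on $s$. To our knowledge, not even its order of growth has been determined.

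There are two contributions.

- We find the uniform norm of every eigenfunction for every $s$, and with it the exact value of $N(V_m)$. We show that the resulting factor $s$ is unavoidable for any approximation space.
- We treat error measures other than the sampling measure, as in domain adaptation. We bound the eigenfunctions for rough densities and compare the approximation errors for different measures.

To state the results we fix some notation. All functions are real-valued and $s\ge1$ is an integer. Let $\varrho$ be a finite measure on a compact interval $D$, with at least $s$ points in its support. We equip $H^s=H^s(D)$ with
$$\langle f,g\rangle_{H^s}=\int fg\,\mathrm d\varrho+\int_D f^{(s)}g^{(s)}\,\mathrm dx .$$
For $\mathrm{Id}\colon H^s\to L_2(\varrho)$, write the non-zero eigenvalues of $\mathrm{Id}^*\circ\mathrm{Id}$ as $\sigma_k^2=1/(1+\lambda_k)$, with $\lambda_k=\lambda_k(\varrho)$ non-decreasing. The eigenfunctions $\eta_k$, normalized in $L_2(\varrho)$, form an orthonormal basis of $L_2(\varrho)$, the *$H^s$ basis*. The pairs $(\lambda,u)=(\lambda_k,\eta_k)$ solve
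$$\int_D u^{(s)}\varphi^{(s)}\,\mathrm dx=\lambda\int u\varphi\,\mathrm d\varrho\quad\text{for all }\varphi\in H^s. \tag{1.1}$$
For $k<s$ we have $\lambda_k=0$, and we take for $\eta_k$ the orthonormal polynomial of degree $k$. If the support has at most $k$ points, we set $\lambda_k=\infty$. Enlarging $D$ does not change the $\lambda_k$.

Let $V_m=\operatorname{span}\{\eta_0,\dots,\eta_{m-1}\}$, and let $e(f,V)$ be the distance from $f$ to $V$ in $L_2(\varrho)$. For $m\ge s$,
$$e(f,V_m)\le\lambda_m^{-1/2}\|f^{(s)}\|_{L_2(D,\mathrm dx)}, \tag{1.2}$$
and no $m$-dimensional space admits a smaller constant. Thus $\lambda_m^{-1/2}$ is the Kolmogorov width. Our main result is the following.

**Theorem 1.1.** *Let $\varrho$ be the Lebesgue measure on $[0,1]$. For all $s\ge1$ and $k\ge0$,*
$$\|\eta_k\|_\infty^2=\eta_k(0)^2=\eta_k(1)^2=\min\{2k+1,\,2s\}.$$
*For $k\ge s\ge2$ the maximum is attained only at the endpoints. Moreover,*
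$$N(V_m)=\begin{cases}m^2&\text{for }m\le s,\\ 2sm-s^2&\text{for }m\ge s.\end{cases}$$

The formula connects the value $2m-1$ for cosines with the value $m^2$ for polynomials.

The endpoint values come from a conservation law, which is classical for the free beam $s=2$, cf. [11, Ch. VIII]. For $u=\eta_k$ with $k\ge s$ it reads
$$u^2+\frac{Q}{\lambda_k}=2s,\qquad Q=(u^{(s)})^2+2\sum_{j=1}^{s-1}(-1)^ju^{(s-j)}u^{(s+j)}. \tag{1.3}$$
For $s\le2$, $Q$ is a square at every critical point of $u$, and the bound follows as in the Sonin–Pólya theorem [13, §7.31]. For $s\ge3$ the quadratic form stays indefinite when $u'=0$, so this local argument fails. We show by a global argument that $Q\ge0$ nevertheless, and that this holds for every measure. An equivalent statement is the following.

**Theorem 1.2.** *Let $s\ge2$, let $\varrho$ be arbitrary, and let $u$ solve (1.1) with $\lambda>0$. Then*
$$\int_{(-\infty,x]}uu'\,\mathrm d\varrho\le0\quad\text{for all }x\in\mathbb R.$$

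Now let the samples be uniform on $[0,1]$, while the error is measured with respect to $\beta\,\mathrm dx$. By [3, Lemma 3.1], cf. also [5], the condition
$$10\|\beta N(V_m,\cdot)\|_\infty(\log m+t)\le n$$
ensures that the $\beta$-weighted empirical Gram matrix has spectrum in $[1/2,3/2]$ with probability at least $1-2e^{-t}$. The first part of the next theorem makes this condition explicit.

**Theorem 1.3.** *Let $\mathrm d\varrho=\beta\,\mathrm dx$ be a probability measure on $[0,1]$, let $x_0\in[0,1]$, and let $k,m\ge s$.*

*(i) If $\beta$ is non-decreasing on $[0,x_0]$ and non-increasing on $[x_0,1]$, with $\beta(x_0)<\infty$, then*
$$\|\beta\eta_k^2\|_\infty\le2s\,\beta(x_0),\qquad\|\beta N(V_m,\cdot)\|_\infty\le(2sm-s^2)\,\beta(x_0).$$

*(ii) If $\beta$ is non-increasing on $[0,x_0]$ and non-decreasing on $[x_0,1]$, with $\beta(x_0)>0$, then*
$$\|\eta_k\|_\infty^2\le\frac{2s}{\beta(x_0)},\qquad N(V_m)\le\frac{2sm-s^2}{\beta(x_0)}.$$

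All four bounds are equalities for $\beta\equiv1$. The boundedness result [12, Prop. 2.2] assumes that $\beta\in C^{2s-1}$ is bounded away from zero and infinity, and it gives no explicit constant. Here $\beta$ may jump, it may vanish in (i), and it may be unbounded in (ii). For example, (i) covers all log-concave densities on $[0,1]$, and (ii) gives $\|\eta_k\|_\infty^2\le\pi s$ for the Chebyshev measure.

Theorem 1.2 also shows how the widths react to a change of measure.

**Theorem 1.4.** *Let $\Phi\colon\mathbb R\to\mathbb R$ be non-decreasing and Lipschitz with constant $\kappa>0$. Let $\varrho_T$ be the image of $\varrho_S$ under $\Phi$. Then*
$$\lambda_k(\varrho_T)\ge\kappa^{1-2s}\lambda_k(\varrho_S)\quad\text{for all }k\ge s.$$

Equality holds for affine maps of slope $\kappa$. For $s=1$ the theorem follows by composing test functions with $\Phi$, as in Milman's contraction principle for second-order operators [10, Thm. 1.7]. For $s\ge2$, composition with $\Phi$ need not even preserve $H^s$. As a corollary we obtain the sharp one-dimensional form of an eigenvalue bound of Colbois and Provenzano [6].

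Section 2 develops the spline tools, and Section 3 proves the four theorems. In Section 4 we apply them to least squares on the unit interval and the unit cube, and we prove the lower bound for arbitrary spaces. Two auxiliary estimates are in Appendix A.

## 2. Tools from spline theory

Fix an integer $r\ge1$; later $r=s-1$. Let $\mathcal F$ be the space of all $f\in C^{2r-1}(\mathbb R)$ for which the distribution
$$\nu_f:=(-1)^rf^{(2r+1)}$$
is a finite signed measure with compact support. We take $f^{(2r)}$ to be right-continuous. Each $f\in\mathcal F$ is a polynomial near $-\infty$ and near $+\infty$. We write $f\in\mathcal F(p,q)$ if these polynomials have degree at most $p$ and $q$, respectively.

For $f,g\in\mathcal F$ define the symmetric expression
$$[f,g]=\sum_{j=0}^{2r}(-1)^{r+j}f^{(j)}g^{(2r-j)}.$$
Each product has a continuous factor, so the product rule applies. The differentiated sum telescopes to
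$$\mathrm d[f,g]=f\,\mathrm d\nu_g+g\,\mathrm d\nu_f. \tag{2.1}$$
Where both functions are polynomials of degree at most $r$, we have
$$[f,g]=f^{(r)}g^{(r)}. \tag{2.2}$$

We count signs in the way familiar from total positivity, cf. [7]. Let $(\delta_i)$ be an alternating sequence of signs. A function *shows* $\delta_a,\dots,\delta_b$ if it has these strict signs at some increasing sequence of points. A measure shows them if it has these strict signs on some increasing sequence of disjoint intervals. Taking increments gives the following form of Rolle's theorem.

**(R)** Let $h$ be right-continuous and locally of bounded variation, and let it show $\delta_a,\dots,\delta_b$. Then $h'$ shows $\delta_{a+1},\dots,\delta_b$. If $h$ vanishes near $-\infty$, we may put $\delta_a$ in front. If $h$ vanishes near $+\infty$, we may append $\delta_{b+1}$.

In particular, differentiating a compactly supported function gains one sign.

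**Lemma 2.1.** *If $g\in\mathcal F(r,r-1)$ shows $\delta_1,\dots,\delta_M$ with $M\ge r+1$, then $\nu_g$ shows $-\delta_1,\dots,-\delta_M$.*

*Proof.* By (R), $g^{(r)}$ shows $\delta_{r+1},\dots,\delta_M$. It vanishes near $+\infty$, so $g^{(r+1)}$ shows $\delta_{r+2},\dots,\delta_{M+1}$. The functions $g^{(r+1)},\dots,g^{(2r)}$ have compact support. Hence $g^{(2r+1)}$ shows $\delta_{r+2},\dots,\delta_{M+r+1}$. Multiplying by $(-1)^r$ gives the claim. ∎

For the rest of this section fix $Y=\{y_1<\dots<y_K\}$ with $K\ge r+1$. Put $y_0=-\infty$, $y_{K+1}=+\infty$, and
$$\chi=(-1)^i\quad\text{on }(y_i,y_{i+1}),\qquad i=0,\dots,K.$$

**Lemma 2.2.** *Let $\nu$ be a finite signed measure with compact support, and let $b_1,\dots,b_K\in\mathbb R$. There is exactly one $g\in\mathcal F(r,r-1)$ with $\nu_g=\nu$ on $\mathbb R\setminus Y$ and $g(y_i)=b_i$ for all $i$.*

*Proof.* **Step 1. Uniqueness.** Let $\nu=0$ and $b_i=0$. Then $g$ is a spline that vanishes at its knots $Y$, and $[g,g]$ is constant by (2.1). By (2.2), this constant is zero near $+\infty$ and equals $(g^{(r)})^2$ near $-\infty$. So $g^{(r)}$ vanishes outside $[y_1,y_K]$.

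Suppose $g^{(r)}\not\equiv0$. Choose a maximal union $J$ of consecutive knot intervals on none of which $g^{(r)}$ vanishes identically. Let $M$ be the number of knots in the closed interval $J$. By maximality, $h=\mathbf 1_Jg^{(r)}$ is a $C^{r-1}$ spline, and $h^{(r+1)}$ consists of at most $M$ atoms.

On each of the $M-1$ knot intervals in $J$, the function $g$ is non-constant and vanishes at both ends. So $g'$ takes both signs on each of them, and it shows $M$ alternating signs in $J$. By (R), $h$ shows at least $\max\{M-r+1,1\}$ alternating signs. Since $h$ has compact support, $h^{(r+1)}$ shows at least $M+2$, which is impossible.

Thus $g$ is a polynomial of degree less than $r$ with $K$ zeros, so $g=0$.

**Step 2. Existence.** We use the ansatz
$$g(x)=p(x)+\sum_{i=1}^Ka_i(x-y_i)_+^{2r}+\frac{(-1)^r}{(2r)!}\int(x-t)_+^{2r}\,\mathrm d\nu(t),\qquad\deg p\le r.$$
We prescribe $K$ values and require the coefficients of $x^r,\dots,x^{2r}$ to vanish near $+\infty$. These are $K+r+1$ linear equations in $K+r+1$ unknowns. By Step 1 the homogeneous system has only the trivial solution. ∎

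The next lemma determines the signs of this interpolant when its data lie on one side of a point.

**Lemma 2.3.** *Let $x\notin Y$ and let $g\in\mathcal F(r,r-1)$ satisfy*
$$\chi\nu_g\le0\ \text{ on }\mathbb R\setminus Y,\qquad\nu_g=0\ \text{ on }(x,\infty)\setminus Y. \tag{2.3}$$
*Assume $(-1)^ig(y_i)\ge0$ for all $i$, with equality whenever $y_i>x$. Then*
$$\chi g\ge0\ \text{ on }(x,\infty)\setminus Y,\qquad(-1)^i\nu_g(\{y_i\})\le0\ \text{ for }y_i>x.$$

*Proof.* **Step 1.** Let $\nu$ be any measure with the properties (2.3) that shows the signs $(-1)^{j+1}$, $j=1,\dots,M$. We claim that $M\le K$, and that $M=K$ forces $(-1)^i\nu(\{y_i\})<0$ for all $y_i>x$.

By (2.3), the $j$-th interval contains a point $t_j$ of one of two kinds:

- $t_j\in Y$ and $(-1)^j\nu(\{t_j\})<0$;
- $t_j\notin Y$, $t_j\le x$ and $\chi(t_j)=(-1)^j$.

In both cases $t_j\notin(y_{j-1},y_j)$. Since the $t_j$ increase strictly, induction gives $t_j\ge y_j$. Hence $M\le K$.

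If $M=K$, then each $t_j$ with $y_j>x$ is of the first kind. These points increase strictly, lie in $Y$, and satisfy $t_j\ge y_j$ up to $j=K$. So $t_j=y_j$ for these $j$, which proves the claim.

**Step 2.** Suppose $\chi(z)g(z)<0$ for some $z>x$ with $z\in(y_j,y_{j+1})$. By Lemma 2.2 there is $h\in\mathcal F(r,r-1)$ with $\nu_h$ supported in $Y$ and
$$h(y_i)=(-1)^i\ \text{ for }i\le j,\qquad h(y_i)=(-1)^{i+1}\ \text{ for }i>j.$$
For small $\tau>0$, the function $g+\tau h$ shows $(-1)^1,\dots,(-1)^{K+1}$ at the points of $Y\cup\{z\}$. Its measure still satisfies (2.3). Lemma 2.1 with $M=K+1$ now contradicts Step 1.

**Step 3.** Choose instead $h(y_i)=(-1)^i$ for all $i$. For every $\tau>0$, the function $g+\tau h$ shows $(-1)^1,\dots,(-1)^K$. Lemma 2.1 and Step 1 give $(-1)^i\nu_{g+\tau h}(\{y_i\})<0$ for $y_i>x$. Let $\tau\to0$. ∎

We come to the central estimate. The idea is to split a function into a part generated by its data to the left of $x$, a part generated by its data to the right of $x$, and a spline vanishing at its knots.

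**Proposition 2.4.** *Let $v\in\mathcal F(r-1,r-1)$ satisfy $\chi\nu_v\le0$ on $\mathbb R\setminus Y$ and $(-1)^iv(y_i)\ge0$ for all $i$. Then $[v,v]\ge0$ on $\mathbb R$.*

*Proof.* By right-continuity it suffices to consider a point $x\notin Y$ that is not an atom of $\nu_v$.

**Step 1. The left part.** By Lemma 2.2 there is $v_L\in\mathcal F(r,r-1)$ with
$$\nu_{v_L}=\mathbf 1_{(-\infty,x)}\nu_v\ \text{ on }\mathbb R\setminus Y,\qquad v_L=\mathbf 1_{(-\infty,x)}v\ \text{ on }Y.$$
Lemma 2.3 applies to $v_L$. By (2.2), $[v_L,v]$ vanishes near $+\infty$. Integrating (2.1) gives
$$[v_L,v](x)=-\int_{(x,\infty)}v_L\,\mathrm d\nu_v-\sum_{y_i>x}v(y_i)\,\nu_{v_L}(\{y_i\})\ge\int_{(x,\infty)}|v_L|\,\mathrm d|\nu_v|.$$
Here we used that $v_L$ vanishes on $Y\cap(x,\infty)$, and that in every other product the two factors have opposite signs.

**Step 2. The right part.** The reflection $f\mapsto(-1)^{K+1}f(-\,\cdot)$, $Y\mapsto-Y$, preserves the assumptions on $v$. Away from atoms it transforms $[f,g]$ into $[f,g](-\,\cdot)$. So there is $v_R\in\mathcal F(r-1,r)$ with
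$$\nu_{v_R}=\mathbf 1_{(x,\infty)}\nu_v\ \text{ on }\mathbb R\setminus Y,\qquad v_R=\mathbf 1_{(x,\infty)}v\ \text{ on }Y,$$
and $[v_R,v](x)\ge\int_{(-\infty,x)}|v_R|\,\mathrm d|\nu_v|$.

**Step 3. The remainder.** The function $w=v-v_L-v_R\in\mathcal F(r,r)$ vanishes on $Y$, and $\nu_w$ is supported in $Y$. By (2.1) and (2.2), $[w,w]\equiv c^2$, where $c$ is the value of $w^{(r)}$ near $+\infty$.

On $(x,\infty)$, the measures $\nu_w$ and $\nu_{v_L}$ are carried by points at which both $w$ and $v_L$ vanish. So $[w,v_L]$ is constant on $[x,\infty)$, and it is zero by (2.2). In the same way $[w,v_R](x)=0$. Therefore $[w,v](x)=c^2$. Adding the three parts yields
$$[v,v](x)\ge c^2+\int_{(x,\infty)}|v_L|\,\mathrm d|\nu_v|+\int_{(-\infty,x)}|v_R|\,\mathrm d|\nu_v|\ge0. \tag{2.4}$$
∎

## 3. Bounds for the $H^s$ basis

Let $u\ne0$ solve (1.1) with $\lambda>0$. We extend $u$ to $\mathbb R$ by its Taylor polynomials of degree $s-1$ at the endpoints of $D$. Then (1.1) says
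$$(-1)^su^{(2s)}=\lambda u\varrho\quad\text{in the sense of distributions on }\mathbb R.$$
For $s\ge2$ put $r=s-1$ and $v=u'$. Then $v\in\mathcal F(r-1,r-1)$ and $\nu_v=-\lambda u\varrho$. The expression $Q$ from (1.3) equals $[v,v]$. It vanishes outside $D$, and (2.1) gives
$$Q(x)=-2\lambda\int_{(-\infty,x]}uu'\,\mathrm d\varrho. \tag{3.1}$$
For $s=1$ and $\varrho$ without atoms, (3.1) holds with $Q=(u')^2$.

*Proof of Theorem 1.2.* We first show that $u$ has finitely many zeros. At a zero $z$ the measure $u\varrho$ has no atom, and
$$u(x)=p(x)+(-1)^s\lambda\int_z^x\frac{(x-t)^{2s-1}}{(2s-1)!}\,u(t)\,\mathrm d\varrho(t)$$
with a polynomial $p$ of degree at most $2s-1$. The integral is $o(|x-z|^{2s-1})$. If zeros accumulate at $z$, it follows that $p=0$. Taking the maximum of $|u|$ over a small neighbourhood of $z$ then shows that $u$ vanishes there. So the set of accumulation points of zeros is open and closed, and hence empty. Since $u$ is a polynomial on either side of $D$, it has finitely many zeros.

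Let $Y=\{y_1<\dots<y_K\}$ be the points where $u$ changes sign. Replacing $u$ by $-u$ if necessary, we have $\chi u\ge0$. Consequently
$$\chi\nu_v\le0\qquad\text{and}\qquad(-1)^iv(y_i)\ge0.$$

Suppose $K<s$. Then $\varphi(t)=\prod_i(y_i-t)$ in (1.1) gives $\int|u\varphi|\,\mathrm d\varrho=0$. This forces $u=0$ in $L_2(\varrho)$, and then $u=0$ in $H^s$ by (1.1), a contradiction.

So $K\ge r+1$, and Proposition 2.4 gives $Q\ge0$. By (3.1) this is the assertion. ∎

Next let $\mathrm d\varrho=\beta\,\mathrm dx$ be a probability measure on $[0,1]$. For $G\in C^1[0,1]$ define
$$R_G(x)=-\int_0^xG'\beta\,\mathrm dt,\qquad E_G=\beta G+R_G.$$

**Lemma 3.1.** *For $G=\eta_k^2$ with $k\ge s$, and for $G=N(V_s,\cdot)$, we have $R_G\ge0$ and $R_G(0)=R_G(1)=0$. The integral $\int_0^1E_G\,\mathrm dx$ equals $2s$ in the first case and $s^2$ in the second.*

*Proof.* **First case.** By (3.1), $R_G=Q/\lambda_k$. This function is continuous on $\mathbb R$ and vanishes outside $[0,1]$. It is non-negative by Theorem 1.2, or trivially if $s=1$.

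We integrate each of the $2s-1$ terms of $[v,v]$ by parts until both factors equal $u^{(s)}$. Each boundary term contains a factor $u^{(j)}$ with $s\le j\le2s-1$, and so it vanishes. Thus
$$\int_0^1Q\,\mathrm dx=(2s-1)\int_0^1(u^{(s)})^2\,\mathrm dx=(2s-1)\lambda_k.$$
Together with $\int\beta G\,\mathrm dx=1$ this gives $\int E_G\,\mathrm dx=2s$.

**Second case.** The orthonormal polynomials satisfy $\int\eta_k\eta_k'\,\mathrm d\varrho=0$ and $\int t\,\eta_k\eta_k'\,\mathrm d\varrho=k$. Hence $R_G(x)=\int_x^1G'\,\mathrm d\varrho$ and
$$\int_0^1E_G\,\mathrm dx=s+\int tG'(t)\,\mathrm d\varrho(t)=s+2\sum_{k<s}k=s^2.$$

For the sign, let $\Delta(t_1,\dots,t_s)=\prod_{i<j}(t_i-t_j)$. This is a multiple of $\det(\eta_{i-1}(t_j))$. Expanding the determinant shows that $G(t_1)$ is a positive multiple of $\int\Delta^2\,\mathrm d\varrho(t_2)\cdots\mathrm d\varrho(t_s)$. By symmetry, $R_G(x)$ is a positive multiple of
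$$\int\sum_i\mathbf 1_{t_i>x}\,\partial_i(\Delta^2)\,\mathrm d\varrho^{\otimes s}=2\int\Delta^2\sum_{i<j}\frac{\mathbf 1_{t_i>x}-\mathbf 1_{t_j>x}}{t_i-t_j}\,\mathrm d\varrho^{\otimes s}\ge0.$$
∎

*Proof of Theorem 1.1.* **Step 1. The values.** For $k<s$, $\eta_k$ is a normalized Legendre polynomial. Its square attains its maximum $2k+1$ at both endpoints, cf. [13].

Let $k\ge s$ and $G=\eta_k^2$. Since $\beta\equiv1$, the function $E_G$ is constant, and it equals $2s$ by Lemma 3.1. Therefore
$$\eta_k^2=2s-R_G\le2s,$$
with equality at both endpoints. Summing over $k$ gives $N(V_m)$.

**Step 2. Strictness.** Let $k\ge s\ge2$ and $u=\eta_k$. Suppose $u(x)^2=2s$ for some $x\in(0,1)$. Then $Q(x)=0$ and $x\notin Y$.

By (2.4) we have $c=0$, $v_L=0$ on $(x,1)$, and $v_R=0$ on $(0,x)$. Since $c=0$, Lemma 2.2 gives $w=0$. The functions $v_L$ and $v_R$ are $C^{2r}$ near $x$, so $v^{(j)}(x)=0$ for $0\le j\le2r$. Thus
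$$f=\mathbf 1_{(x,\infty)}v\in\mathcal F,\qquad\nu_f=-\lambda_ku\,\mathbf 1_{(x,1)}\,\mathrm dt.$$

The measure $\nu_f$ has total mass zero, so $u$ has $q\ge1$ sign changes in $(x,1)$. By (R), $f$ shows $q$ alternating signs. Since $f$ vanishes near $-\infty$, the function $f^{(r)}$ also shows $q$ alternating signs. It has compact support, so $\nu_f$ shows $q+r+1$. But $\nu_f$ shows at most $q+1$, a contradiction. ∎

*Proof of Theorem 1.3.* Let $G$ be one of the functions in Lemma 3.1, and write $E=E_G$ and $R=R_G$. Stieltjes integration by parts gives
$$\mathrm dE=G\,\mathrm d\beta,\qquad\mathrm d(E/\beta)=R\,\mathrm d(1/\beta),$$
the second identity on intervals where $\beta>0$. Since $G,R\ge0$, the function $E$ is monotone in the same direction as $\beta$, and $E/\beta$ is monotone in the opposite direction.

In case (i) this gives
$$\frac{\beta(x)}{\beta(x_0)}E(x_0)\le E(x)\le E(x_0).$$
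The left inequality is trivial where $\beta(x)=0$. Integrating it, we obtain
$$\beta G\le E\le E(x_0)\le\beta(x_0)\int_0^1E\,\mathrm dx.$$

In case (ii) we have $E\ge E(x_0)$ on $(0,1)$, and there
$$G\le\frac E\beta\le\frac{E(x_0)}{\beta(x_0)}\le\frac1{\beta(x_0)}\int_0^1E\,\mathrm dx.$$

Now insert the integrals from Lemma 3.1 and use $N(V_m,\cdot)=N(V_s,\cdot)+\sum_{k=s}^{m-1}\eta_k^2$. ∎

*Proof of Theorem 1.4.* A dilation by $\kappa$ multiplies all $\lambda_k$ by $\kappa^{1-2s}$. So we may assume $\kappa=1$ and, after a translation, $\Phi(D)\subset D$. We may also assume that $\varrho_T$ has more than $k$ support points.

For $s=1$, the map $f\mapsto f\circ\Phi$ is an isometry from $L_2(\varrho_T)$ into $L_2(\varrho_S)$, and it does not increase $\int(f')^2\,\mathrm dx$. The claim follows from the min-max principle. Now let $s\ge2$.

**Step 1. A path of measures.** For $\tau\in[0,1]$ let $\varrho_\tau$ be the image of $\varrho_S$ under $\Phi_\tau=(1-\tau)\,\mathrm{id}+\tau\Phi$. Each $\varrho_\tau$ has more than $k$ support points. Put
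$$b_\tau(f,g)=\int fg\,\mathrm d\varrho_\tau,\qquad\Lambda(\tau)=\lambda_k(\varrho_\tau).$$
We have $|b_\tau(f,f)-b_{\tau'}(f,f)|\le C|\tau-\tau'|\,\|f\|_{C^1}^2$, and $H^s$ embeds compactly into $C^1(D)$. Hence the $H^s$ norms belonging to the measures $\varrho_\tau$ are uniformly equivalent. The min-max principle for $1/(1+\lambda_k)$ then shows that $\Lambda$ is continuous.

**Step 2. Its derivative.** Fix $\tau<1$ and any sequence $\tau_j\downarrow\tau$. Let $u_j$ be a normalized eigenfunction for $\varrho_{\tau_j}$ with eigenvalue $\Lambda(\tau_j)$. Along a subsequence, $u_j$ converges weakly in $H^s$ and strongly in $C^1$ to a normalized eigenfunction $u$ for $\varrho_\tau$ with eigenvalue $\Lambda(\tau)$.

Testing the two equations (1.1) against each other gives
$$\Lambda(\tau_j)\,b_{\tau_j}(u_j,u)=\Lambda(\tau)\,b_\tau(u_j,u).$$
Put $\xi=(\Phi-\mathrm{id})\circ\Phi_\tau^{-1}$, which is continuous and non-increasing. Since $b_{\tau_j}(u_j,u)\to1$ and $u_ju\to u^2$ in $C^1$, we obtain
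$$\frac{\Lambda(\tau_j)-\Lambda(\tau)}{\tau_j-\tau}\longrightarrow-2\Lambda(\tau)\int uu'\xi\,\mathrm d\varrho_\tau=\int\xi\,\mathrm dQ=-\int Q\,\mathrm d\xi\ge0.$$
Here we used (3.1), the compact support of $Q$, and Theorem 1.2.

So the lower right Dini derivative of the continuous function $\Lambda$ is non-negative on $[0,1)$. This implies $\Lambda(1)\ge\Lambda(0)$. ∎

**Corollary 3.2.** *For every bounded probability density $\beta$ with compact support and every $k\ge s$,*
$$\lambda_k(\beta\,\mathrm dx)\le\|\beta\|_\infty^{2s-1}\,\lambda_k(\mathbf 1_{[0,1]}\,\mathrm dx).$$
*Equality holds for the uniform distribution on any interval.*

*Proof.* Apply Theorem 1.4 with the distribution function of $\beta$ as $\Phi$. ∎

In dimension one, [6, Thm. 3.22] gives this bound with $C_s(k+1)^{2s}$ in place of the last factor, where $C_s$ is unspecified.

**Remark 3.3.** The monotonicity of $\Phi$ cannot be dropped. Let $s=2$ and consider three masses $w_1,w_2,w_3$ separated by gaps $h_1,h_2$. The Peano representation of the second divided difference gives
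$$\lambda_2=\frac3{h_1+h_2}\Big(\frac1{w_1h_1^2}+\frac{(1/h_1+1/h_2)^2}{w_2}+\frac1{w_3h_2^2}\Big).$$
For masses $1,\frac1{10},1$ at $-1,0,2$ this is $95/4$. The contraction $\Phi(x)=|x|$ lowers it to $90/4$.

## 4. Application on the unit cube

In this section both the sampling measure and the error measure are the Lebesgue measure.

### 4.1. Least squares of arbitrary order on the unit interval

Let $x^1,\dots,x^n$ be independent uniform points in $[0,1]$, and let $\boldsymbol y=(f(x^i)+\varepsilon_i)_{i=1}^n$. The $\varepsilon_i$ are independent of each other and of the points. They have mean zero and satisfy $\mathbb E\varepsilon_i^2\le\sigma^2$ and $|\varepsilon_i|\le B$. Let $S_m\boldsymbol y$ be the least squares fit in $V_m$.

We use the unweighted case of [3, Thm. 1.1]. It states that if $10N(V_m)(\log m+t)\le n$, then with probability at least $1-3e^{-t}$
$$\|f-S_m\boldsymbol y\|_{L_2}^2\le14\Big(e_2+\sqrt{\frac tn}\,e_\infty\Big)^2+\frac{4m}n\big(14B\sigma\sqrt t+\sigma^2\big)+\frac{512B^2t}n. \tag{4.1}$$
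Here $e_2$ and $e_\infty$ are the $L_2$- and $L_\infty$-errors of the orthogonal projection of $f$ onto $V_m$.

**Corollary 4.1.** *Let $m\ge s\ge1$, $t>0$, $f\in H^s(0,1)$, and*
$$n\ge20\,sm(\log m+t).$$
*Then, with probability at least $1-3e^{-t}$,*
$$\|f-S_m\boldsymbol y\|_{L_2}^2\le\frac{30\,\|f^{(s)}\|_{L_2}^2}{(\pi(m-s+1))^{2s}}+\frac{4m}n\big(14B\sigma\sqrt t+\sigma^2\big)+\frac{512B^2t}n.$$

*Proof.* By Theorem 1.1, (4.1) applies. Put $M=m-s+1$ and $A=(\pi M)^{-s}\|f^{(s)}\|_{L_2}$. By (1.2) and Lemma A.1, $e_2\le A$.

Bessel's inequality for the orthonormal system $\lambda_k^{-1/2}\eta_k^{(s)}$, $k\ge s$, gives $\sum_k\lambda_k\langle f,\eta_k\rangle_{L_2}^2\le\|f^{(s)}\|_{L_2}^2$. By the Cauchy–Schwarz inequality, Theorem 1.1 and Lemma A.1,
$$e_\infty^2\le2s\,\|f^{(s)}\|_{L_2}^2\sum_{j\ge M}(\pi j)^{-2s}\le2s\Big(1+\frac M{2s-1}\Big)A^2\le4mA^2.$$
Finally, $t/n\le1/(20m)$ and $14(1+5^{-1/2})^2\le30$. ∎

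### 4.2. The factor $s$ is necessary

One might hope that a different space, for instance a spline space, combines order $s$ with a much smaller Christoffel function. This is impossible, whatever its dimension.

**Theorem 4.2.** *Let $m\ge s$. Let $V\subset L_2(0,1)$ be a finite-dimensional space of bounded functions with*
$$e(f,V)\le(\pi m)^{-s}\|f^{(s)}\|_{L_2}\quad\text{for all }f\in H^s. \tag{4.2}$$
*Then*
$$N(V)\ge c_s(2sm-s^2),\qquad c_s=\Big(1-\frac1{2s}\Big)^2(20s)^{-4/s}.$$

The constants $c_s$ are positive and tend to $1$. By Lemma A.1, the space $V_{m+s-1}$ satisfies (4.2), and $N(V_{m+s-1})=2sm+s^2-2s$. So the infimum of $N(V)$ under (4.2) is of order $sm$, uniformly in $m\ge s\ge1$. It equals $(2+o(1))\,sm$ as $s\to\infty$ and $m/s\to\infty$.

*Proof.* Put $\theta=(20s)^{-2/s}$, $j=\lfloor\theta m\rfloor+1$, and $N_j=N(V_j)$. The function $\psi(t)=t^2-(t-s)_+^2$ increases for $t>0$, while $\psi(t)/t^2$ does not increase. By Theorem 1.1,
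$$N_j=\psi(j)\ge\psi(\theta m)\ge\theta^2(2sm-s^2). \tag{4.3}$$

We test (4.2) with
$$f=N_j^{-1/2}\sum_{k<j}\eta_k(0)\,\eta_k.$$
Then $\|f\|_{L_2}=1$ and $f(0)=\sqrt{N_j}$. Lemma A.1 gives $\|f^{(s)}\|_{L_2}\le(\pi\theta m)^s$. The orthogonal projection $g$ of $f$ onto $V$ therefore satisfies
$$\|g\|_{L_2}\le1,\qquad\|f-g\|_{L_2}\le\theta^s=\frac1{400s^2}.$$

Let $a=1/(100s)$ and $h=a^2/N_j$. By Lemma A.2,
$$\|f-f(0)\|_{L_2(0,h)}\le\frac h{\sqrt2}\|f'\|_{L_2(0,h)}\le25a^2=\frac1{400s^2}.$$
The constant $f(0)$ has norm $a$ in $L_2(0,h)$, and $\|g\|_\infty^2\le N(V)$. Hence
$$\sqrt{hN(V)}\ge\|g\|_{L_2(0,h)}\ge a-\frac2{400s^2}=a\Big(1-\frac1{2s}\Big).$$
So $N(V)\ge(1-\frac1{2s})^2N_j$, and (4.3) finishes the proof. ∎

### 4.3. Dominating mixed smoothness on the unit cube

The $H^s_{\mathrm{mix}}$ basis on $[0,1]^d$ consists of the products $\eta_{\boldsymbol k}(\boldsymbol x)=\prod_j\eta_{k_j}(x_j)$. For a finite set $I\subset\mathbb N_0^d$ let $V_I=\operatorname{span}\{\eta_{\boldsymbol k}:\boldsymbol k\in I\}$.

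**Corollary 4.3.** *For every finite index set,*
$$N(V_I)=\sum_{\boldsymbol k\in I}\prod_{j=1}^d\min\{2k_j+1,\,2s\}.$$
*For a hyperbolic cross $I=\{\boldsymbol k:\prod_j\sigma_{k_j}^2\ge R\}$ with $0<R\le1$,*
$$s^d|I|\le N(V_I)\le(2s)^d|I|.$$

*Proof.* By Theorem 1.1, all $\eta_{\boldsymbol k}^2$ attain their maxima at the origin. This gives the formula and the upper bound.

Since $\sigma_0=\dots=\sigma_{s-1}=1$, a hyperbolic cross is a disjoint union of product sets. Each factor is either $\{0,\dots,s-1\}$ or a single index $k\ge s$. The mean of $\min\{2k+1,2s\}$ over such a factor is $s$ or $2s$, respectively. ∎

For $s=2$ and $d=5$, the ratio $N(V_I)/|I|$ thus lies between $32$ and $1024$. The univariate constant $6$, used for this ratio in [3, Sec. 4.5], should be replaced by the value from Corollary 4.3.

## Appendix A. Calculations for the $H^s(0,1)$ basis

Here $\varrho$ is the Lebesgue measure. Both estimates use standard arguments, which we include to track the dependence on $s$.

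**Lemma A.1.** *For $k\ge s$ we have $(\pi(k-s+1))^{2s}\le\lambda_k\le(\pi k)^{2s}$.*

*Proof.* For the upper bound, use the span of $\cos(\pi jx)$, $0\le j\le k$, in the min-max principle.

For the lower bound, let $U$ be the span of the orthogonal functions $\eta_s^{(s)},\dots,\eta_k^{(s)}$. Since $\eta_j^{(2s)}=(-1)^s\lambda_j\eta_j$ on $(0,1)$, every $g\in U$ satisfies $\|g^{(s)}\|_{L_2}^2\le\lambda_k\|g\|_{L_2}^2$.

As $\dim U=k-s+1$, some non-zero $g\in U$ is orthogonal to $\sin(\pi jx)$ for $1\le j\le k-s$. The functions $g,\dots,g^{(s-1)}$ vanish at both endpoints. So the odd $2$-periodic extension of $g$ has $s$ square-integrable derivatives. Parseval's identity gives $\|g^{(s)}\|_{L_2}\ge(\pi(k-s+1))^s\|g\|_{L_2}$. ∎

**Lemma A.2.** *Let $f\in V_j$ with $\|f\|_{L_2}=1$, and let $0<h\le1/(9N(V_j))$. Then $\|f'\|_{L_2(0,h)}\le26\,N(V_j)$.*

*Proof.* The orthonormal Legendre polynomials $p_k$ on $[0,1]$ satisfy $\|p_k'\|_{L_2}^2=2k(k+1)(2k+1)$. The sum of these numbers over $k<q$ is $q^2(q^2-1)$. By the Cauchy–Schwarz inequality and scaling,
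$$\|p'\|_{L_2(0,\ell)}\le\frac{q^2}\ell\|p\|_{L_2(0,\ell)}\quad\text{for }\deg p<q. \tag{A.1}$$
For $j<s$ the claim follows with $q=j$ and $\ell=1$, because $N(V_j)=j^2$.

For $j\ge s$ we have $N(V_j)\ge sj$. Put $\ell=s/(e\pi j)$, so that $h\le\ell\le1$. Let $p$ be the Taylor polynomial of $f$ of degree $s-1$ at $0$. By Lemma A.1, $\|f^{(s)}\|_{L_2}\le(\pi j)^s$. Young's inequality for the Taylor remainder and $s!\ge(s/e)^s$ give
$$\|f-p\|_{L_2(0,\ell)}\le\frac{(\ell\pi j)^s}{s!}\le1,\qquad\|f'-p'\|_{L_2(0,\ell)}\le\frac s\ell.$$
So $\|p\|_{L_2(0,\ell)}\le2$, and (A.1) yields
$$\|f'\|_{L_2(0,\ell)}\le\frac{2s^2+s}\ell\le3e\pi\,sj\le26\,N(V_j).$$
∎
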